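# Exponential Optimal Output Consensus of Linear Multi-Agent Systems Over Weight-Unbalanced Digraphs Without Strong Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal output consensus of heterogeneous linear agents on a fixed, strongly connected, possibly weight-unbalanced digraph, where each agent measures a subgradient of its cost only at its own output. Zhang, Liu, Ji and Wang obtained exponential convergence for strongly convex local costs with globally Lipschitz gradients. We show that it suffices for the global cost to be convex and to have a minimizer. For stabilizable agents that can rest at every output value, the outputs converge to a common minimizer at any prescribed exponential rate, with smooth and bounded inputs. The bounds do not depend on the graph, and they depend on the costs only through the distance from the origin to the optimal set. The controller is hybrid and assumes a common clock and exact models, measurements and communication. Its sampling instants can accumulate, but almost surely they do not if the minimizer is unique. The result extends to output feedback for detectable agents. We also prove that no convergence rate holds for all convex costs if a deterministic controller depends continuously on the gradients or, with two or more outputs, always samples finitely often in bounded time.

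## I. Introduction

In the distributed optimization problem, a group of agents minimizes a sum of private costs by exchanging information with neighbors [2], [3]. Continuous-time algorithms are available for weight-balanced digraphs [4]. They extend to weight-unbalanced digraphs by estimating a left eigenvector of the Laplacian [5]. Later designs for unbalanced digraphs admit nonconvex local costs [7], [8], or converge in prescribed time by a zero-gradient-sum technique [9].

When the decision variables are outputs of dynamical systems, the task is called optimal output consensus (OOC). It has been solved on undirected graphs for minimum-phase agents [10] and for other classes of heterogeneous linear agents [11], [12]. A tracking-based design for unbalanced digraphs is given in [13]. The closest work is that of Zhang, Liu, Ji and Wang [1]. Their main theorem gives exponential convergence on strongly connected digraphs, using gradients at the actual outputs. It assumes strongly convex local costs, globally Lipschitz gradients and a rank condition on the agents. Its gains depend on the costs and the graph.

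Strong convexity can be weakened, for example to metric subregularity [6]. To our knowledge, however, every exponential rate in the OOC literature rests on some curvature or growth condition. For merely convex costs, a small error in the cost gives no rate for the distance to a minimizer.

One favorable case is known. Gradient curves of a smooth convex function with a minimizer have finite length [14], so a single integrator can follow them at unit speed and arrive in finite time; see also [15]. For agents of higher order, finite length is not enough. A double integrator with bounded input needs time of order $\sqrt\Delta$ for a rest-to-rest move of length $\Delta$, so moves of lengths $1/k^2$ take infinite time. The contributions of this paper are as follows.

1) We remove strong convexity and smoothness from the main theorem of [1], and put no growth condition in their place. The global cost need only be convex and attain its minimum. Any exponential rate can be prescribed without knowing any constant of the costs or the graph. The agents must be stabilizable and able to rest at every output value, but they may have any relative degree and unstable zeros. In exchange, the controller is hybrid and relies on exact data and a common clock.

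2) We construct a cutting-plane method in $\mathbb R^q$ that takes only $O(\ln^q(1/\varepsilon))$ steps longer than $\varepsilon$, simultaneously for all small $\varepsilon$ and whatever the cuts are. This count allows an agent of any order to visit all the query points in finite time with a smooth input.

3) We show that two features of the controller cannot be avoided on the class of all convex costs. These are its discontinuous dependence on the gradients and, for $q\ge2$, the accumulation of sampling instants for some costs.

Several ingredients are borrowed. Cutting planes and resisting oracles are classical [16], and distributed cutting-plane methods appear in [19]. Recursion on hyperplanes [17] and mean width as a potential [18] come from nested convex body chasing, where they bound the total length of a path. The exact summation in Lemma 1 is the minimal-polynomial method of [20]. The rest-to-rest parametrization is in the spirit of flatness [21] and extends the matrix equations of [1], [11].

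Sections II and III contain the preliminaries and the problem formulation. Section IV presents the controllers and the theorems, Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is the $i$th unit vector. We write $\operatorname{diam}$, $\operatorname{vol}$, $\operatorname{int}$ and $\operatorname{bd}$ for diameter, volume, interior and boundary. The $l$th time derivative of $\eta$ is $\eta^{(l)}$. Smooth signals are those of class $C^\infty$.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a digraph on $N\ge2$ nodes, where $a_{ij}>0$ if agent $i$ receives from agent $j$ and $a_{ij}=0$ otherwise. Its Laplacian acts by $(\mathcal Lw)_i=\sum_ja_{ij}(w_i-w_j)$. If $\mathcal G$ is strongly connected, zero is an algebraically simple eigenvalue of $\mathcal L$, with a positive left eigenvector $r$ satisfying $r^{\mathrm T}\mathbf 1=1$ [22]. A *round* of communication replaces $w$ by $\mathcal Lw$.

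**Lemma 1** (cf. [20]). *Let $\mathcal G$ be strongly connected, and let each agent know $N$ and its own index. After a single calibration of $N$ rounds, every agent can compute the exact sum of any local vectors $g_1,\dots,g_N$ in $N-1$ rounds.*

*Proof.* Starting from $w_i=\mathbf e_i$, agent $i$ obtains $\mathbf e_i^{\mathrm T}\mathcal L^l$ for $l=0,\dots,N$. It computes the monic polynomial $\mu_i$ of least degree with $\mathbf e_i^{\mathrm T}\mu_i(\mathcal L)=0$. Multiplication by $\mathbf 1$ gives $\mu_i(0)=0$. This root is simple because $\mu_i$ divides the characteristic polynomial of $\mathcal L$.

Put $\pi_i(s)=\mu_i(s)/(s\mu_i'(0))$. Then $\mathbf e_i^{\mathrm T}\pi_i(\mathcal L)$ is a left null vector of $\mathcal L$ whose entries sum to one, so it equals $r^{\mathrm T}$. Thus agent $i$ knows $r_i$. Starting from $w_j=g_j/r_j$, it combines its own iterates with the coefficients of $\pi_i$ and obtains $\sum_jg_j$. ∎

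### B. Convex Analysis

A convex function $f:\mathbb R^q\to\mathbb R$ is locally Lipschitz. If $g$ belongs to its subdifferential $\partial f(\rho)$, then

$$
f(y)\le f(\rho)\quad\Longrightarrow\quad g^{\mathrm T}(y-\rho)\le0. \tag{1}
$$

For a nonempty compact convex set $S$, let $w_S(u)=\max_{y,y'\in S}u^{\mathrm T}(y-y')$. The mean width $W(S)$ is the average of $w_S$ over the unit sphere of $\mathbb R^q$.

**Lemma 2.** *There are $\alpha\in(0,1]$ and $\theta\in(0,1)$, depending only on $q$, with the following properties. If $d=\operatorname{diam}S$, then $\alpha d\le W(S)\le d$. If, moreover, $S'\subset S$ is nonempty, compact and convex, and a unit vector $a$ satisfies $w_S(a)=d$ and $w_{S'}(a)\le7d/8$, then $W(S')\le\theta W(S)$.*

*Proof.* The set $S$ contains a segment of length $d$, so the first claim holds with $\alpha$ equal to the average of $|u_1|$. Both widths are $d$-Lipschitz in $u$. Hence $w_S-w_{S'}\ge d/16$ on the cap $\|u-a\|\le1/32$, and $w_S\ge w_{S'}$ elsewhere. Take $\theta=1-\beta/16$, where $\beta$ is the normalized measure of the cap. ∎

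## III. Problem Formulation

Consider the agents

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad i=1,\dots,N, \tag{2}
$$

where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{p_i}$ and $y_i\in\mathbb R^q$. Agent $i$ has a cost $f_i:\mathbb R^q\to\mathbb R$. Its only access to this cost is a measurement $g_i(y_i(t))$ at its current output, where $g_i$ is a Borel map. The objective is to steer all outputs to one point of $Y^*=\arg\min f$, where $f=\sum_if_i$.

**Assumption 1.** The function $f$ is convex, $Y^*\ne\emptyset$, and $\sum_ig_i(y)\in\partial f(y)$ for all $y$.

**Remark 1.** The condition on the measurements holds if each $f_i$ is convex and $g_i$ is any subgradient. It also holds if $g_i=\nabla f_i$ and only the sum is convex. The set $Y^*$ may be unbounded.

**Assumption 2.** The digraph $\mathcal G$ is fixed and strongly connected.

**Assumption 3.** Each pair $(A_i,B_i)$ is stabilizable, and there are matrices $\Psi_i,\Phi_i$ with

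$$
C_i\Psi_i=I_q,\qquad A_i\Psi_i=B_i\Phi_i. \tag{3}
$$

**Remark 2.** Equations (3) say that the agent can rest at every output value. They follow from the condition used in [1], namely that

$$
\begin{bmatrix}C_iB_i&0\\-A_iB_i&B_i\end{bmatrix}
$$

has full row rank [1, Lemma 5]. That condition is much stronger. It requires $C_iB_i$ to have full row rank, and it excludes all invariant zeros. Indeed, if $\xi^{\mathrm T}(A_i-sI)+\eta^{\mathrm T}C_i=0$ and $\xi^{\mathrm T}B_i=0$, then $(\eta^{\mathrm T},-\xi^{\mathrm T})$ annihilates the displayed matrix.

As in [1], each agent knows its model, its index and $N$, and measurement and communication are exact and available at every instant. We also assume a common clock and exact computation.

**Lemma 3.** *Under Assumption 3, there are matrices $\Upsilon_{il}$ with $\sum_{l=1}^{n_i}A_i^{l-1}B_i\Upsilon_{il}=\Psi_i$. Put $\Psi_{il}=\sum_{k=l+1}^{n_i}A_i^{k-l-1}B_i\Upsilon_{ik}$. For every smooth $\mathbb R^q$-valued signal $\eta$, the state and input*

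$$
X_i[\eta]=\sum_{l=0}^{n_i-1}\Psi_{il}\eta^{(l)},\qquad U_i[\eta]=-\Phi_i\eta+\sum_{l=1}^{n_i}\Upsilon_{il}\eta^{(l)}
$$

*solve (2). The corresponding output is $\Pi_i(\frac{d}{dt})\eta$, where $\Pi_i(s)=\sum_lC_i\Psi_{il}s^l$ and $\Pi_i(0)=I_q$.*

*Proof.* Modulo the controllable subspace, $A_i$ is Hurwitz, hence invertible, and $A_i\Psi_i$ vanishes. Thus the columns of $\Psi_i$ lie in that subspace, and the $\Upsilon_{il}$ exist. The remaining claims follow by substitution from (3), $\Psi_{i0}=\Psi_i$, $\Psi_{in_i}=0$ and $\Psi_{i,l-1}=A_i\Psi_{il}+B_i\Upsilon_{il}$. ∎

## IV. Main Results

### A. Distributed state feedback controller

Fix a rate $\lambda>0$ and a time $\tau>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1/2,\infty)$. The controller consists of a tracking law, a rule for choosing sample points, and a generator for a common reference $\rho$.

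*1) Tracking law.* Choose $K_i$ such that $A_i-B_iK_i$ is Hurwitz, and set

$$
u_i=-K_i\big(x_i-X_i[\rho+\zeta_i]\big)+U_i[\rho+\zeta_i],\qquad \zeta_i(t)=\chi(2t/\tau-1)Z_i(t)x_i(0). \tag{4}
$$

The term $\zeta_i$ removes the free response from the output. The matrix $Z_i$ solves

$$
\Pi_i(\tfrac d{dt})Z_i(t)=-C_ie^{(A_i-B_iK_i)t} \tag{5}
$$

and decays exponentially together with all its derivatives. To construct it, consider the exponential polynomials whose exponents are eigenvalues of $A_i-B_iK_i$. By the method of undetermined coefficients, the nonzero scalar operator $\det\Pi_i(\frac d{dt})$ maps this space onto itself. Take an entrywise preimage of the right side of (5), and apply the adjugate of $\Pi_i(\frac d{dt})$ to it.

The reference will vanish on $[0,\tau]$. Lemma 3 then gives

$$
x_i=X_i[\rho+\zeta_i]+e^{(A_i-B_iK_i)t}x_i(0),\qquad y_i=\Pi_i(\tfrac d{dt})\rho\quad\text{for }t\ge\tau. \tag{6}
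$$

In particular, after time $\tau$ all outputs equal $\rho$ on every interval on which $\rho$ is constant.

*2) Choice of sample points.* Let $P\subset\mathbb R^q$ be a polytope with nonempty interior. We maintain a flag of affine subspaces

$$
\mathbb R^q=F_0\supset F_1\supset\dots\supset F_q,\qquad \dim F_j=q-j.
$$

The single point of $F_q$ is the sample point.

To *build level $j$*, choose two vertices $v,v'$ of $P\cap F_{j-1}$ at maximal distance $d_j$, breaking ties lexicographically. For an offset $\vartheta\in[-1/8,1/8]$, put

$$
\ell_j(y)=\frac{(v-v')^{\mathrm T}}{d_j}\Big(y-\frac{v+v'}2\Big)-\vartheta d_j,\qquad F_j=\{y\in F_{j-1}:\ell_j(y)=0\}.
$$

The data $d_j,\ell_j,F_j$ are stored until the level is built again. Level $j$ is *valid* if $\ell_j$ takes both values $\pm d_j/4$ on the current set $P\cap F_{j-1}$. To *update* the flag after $P$ has shrunk, find the first invalid level $j$ and rebuild levels $j,\dots,q$ in order. The earlier levels are kept, which prevents repeated long moves inside a thin polytope.

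**Lemma 4.** *Let $P^0$ be a polytope with nonempty interior and diameter $D$. Build all levels to obtain $\rho^0$. For arbitrary nonzero vectors $g^k$, put*

$$
P^{k+1}=\{y\in P^k:(g^k)^{\mathrm T}(y-\rho^k)\le0\},
$$

*and update the flag to obtain $\rho^{k+1}$. The procedure is well defined for all offsets. With $\sigma=4^q-1$ and a constant $\kappa$ depending only on $q$, the following hold.*

*(a) $\rho^k\in\operatorname{int}P^k$, and $\rho^k+(\rho^k-z)/\sigma\in P^k$ for all $z\in P^k$.*

*(b) $\operatorname{vol}P^{k+1}\le(1+\sigma^{-q})^{-1}\operatorname{vol}P^k$.*

*(c) After the $\nu$th rebuild of level 1, $d_1\le\theta^\nu D/\alpha$.*

*(d) The steps $\Delta_k=\|\rho^{k+1}-\rho^k\|$ lie in $(0,D]$ and satisfy*

$$
\#\{k:\Delta_k\ge De^{-s}\}\le\kappa(1+s)^q\quad\text{for all }s\ge0, \tag{7}
$$

$$
\sum_k\big(1+\ln(D/\Delta_k)\big)^{-q-1}\le(q+1)\kappa. \tag{8}
$$

*Proof.* Suppose that $P$ has nonempty interior, and write $S_j=P\cap F_j$. A hyperplane that strictly separates two points of a convex body meets its interior. Hence, if levels $1,\dots,j-1$ are valid, $S_{j-1}$ has nonempty interior in $F_{j-1}$, and level $j$ can be built. At that moment the range of $\ell_j$ on $S_{j-1}$ is $[-(1/2+\vartheta)d_j,(1/2-\vartheta)d_j]$, so the level is valid. Until it is rebuilt, $S_{j-1}$ only shrinks, and therefore

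$$
|\ell_j|\le5d_j/8\ \text{ on }S_{j-1},\qquad \operatorname{diam}S_{j-1}\le d_j. \tag{9}
$$

Suppose that all levels are valid, and translate the sample point to the origin. We show by downward induction that $-S_j\subset\sigma_jS_j$, where $\sigma_j=4^{q-j}-1$. This is clear for $S_q=\{0\}$. For $z\in S_{j-1}$, put $b=4|\ell_j(z)|/d_j\le3$. Validity provides $z'\in S_{j-1}$ with $\ell_j(z+bz')=0$. By convexity, $z+bz'\in(1+b)S_j\subset4S_j$. Thus

$$
-z=bz'-(z+bz')\in3S_{j-1}+4\sigma_jS_j\subset\sigma_{j-1}S_{j-1}.
$$

For $S_0=P$, this is the inclusion in (a). Taking $z\in\operatorname{int}P$ shows that the sample point is interior.

It follows that $P^{k+1}$ has nonempty interior and has $\rho^k$ on its boundary. Some level must therefore be invalid for $P^{k+1}$. Hence the update is defined, it makes all levels valid, and $\rho^{k+1}\ne\rho^k$. This proves (a) for every $k$.

The map $z\mapsto\rho^k+(\rho^k-z)/\sigma$ sends $P^{k+1}$ into the part of $P^k$ on the other side of the cut. Thus $\operatorname{vol}P^k\ge(1+\sigma^{-q})\operatorname{vol}P^{k+1}$, which is (b).

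Call the successive builds of level $j$ under one fixed build of level $j-1$ a *run*. Level 0 is regarded as built once, with $d_0=D$. Each build in a run, after the first, occurs because $j$ is the first invalid level. By (9), the width of $S_{j-1}$ in the old direction $(v-v')/d_j$ has then fallen from $d_j$ to at most $5d_j/8+d_j/4=7d_j/8$. Lemma 2 shows that $d_j\le\theta^\nu D/\alpha$ after the $\nu$th rebuild of the run. This proves (c).

Fix $s\ge0$, and call a build *large* if its $d_j$ is at least $De^{-s}$. A run contains at most $c_0(1+s)$ large builds, where

$$
c_0=1+\frac{1+\ln(1/\alpha)}{\ln(1/\theta)}.
$$

Since $d_j\le d_{j-1}$, a run contains none unless the corresponding build of level $j-1$ is large. Level $j$ therefore has at most $c_0^j(1+s)^j$ large builds in total.

If the update from $\rho^k$ starts at level $j$, both $\rho^k$ and $\rho^{k+1}$ lie in $P^k\cap F_{j-1}$. Hence $\Delta_k$ is at most the $d_j$ of the discarded build. Each build is discarded at most once, so (7) holds with $\kappa=qc_0^q$. Finally, the sum in (8) equals

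$$
(q+1)\int_0^\infty(1+s)^{-q-2}\,\#\{k:\Delta_k\ge De^{-s}\}\,ds\le(q+1)\kappa.\qquad∎
$$

*3) Reference generator.* The offsets at level 1 are independent and uniform on $[-1/8,1/8]$, and all other offsets are zero. Agent 1 draws a fresh offset for each summation and shares it as an extra coordinate, to which the other agents contribute zero. During $[0,\tau]$, the agents keep $\rho=0$, perform the calibration of Lemma 1, and share the first offset.

From time $\tau$, every agent runs stages $m=1,2,\dots$. Put

$$
\mathcal B_m=[-2^m,2^m]^q,\qquad D_m=\operatorname{diam}\mathcal B_m,\qquad \Gamma=1+(q+1)\kappa.
$$

Stage $m$ sets $P=\mathcal B_m$, builds all levels, and repeats four operations.

- **Wait.** If $t<(2\lambda)^{-1}\ln(1/d_1)$, hold $\rho$ constant until that time.

- **Move.** Let $t_0$ be the current time, $\rho^-=\rho(t_0)$, and $\rho^+$ the sample point. Put $\Delta=D_m$ for the first move of the stage, and $\Delta=\|\rho^+-\rho^-\|$ otherwise. On $[t_0,t_0+h]$, set

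$$
\rho(t)=\rho^-+\chi\Big(\frac{t-t_0}h\Big)(\rho^+-\rho^-),\qquad h=\frac{\tau}{\Gamma m(m+1)}\Big(1+\ln\frac{D_m}\Delta\Big)^{-q-1}. \tag{10}
$$

- **Sample.** At time $t_0+3h/4$, measure $g_i(y_i)$. Compute the sum $g$ by Lemma 1 during the rest of the move.

- **Cut.** If $g=0$, end the search and hold $\rho$. Otherwise replace $P$ by $\{y\in P:g^{\mathrm T}(y-\rho^+)\le0\}$. If $P$ meets $\operatorname{bd}\mathcal B_m$ and misses $\frac12\mathcal B_m$, start stage $m+1$. If not, update the flag.

If infinitely many moves are completed by a finite time, the search ends there and $\rho$ is held at its limit. The proof below shows that this limit exists. All agents receive the same data, so they generate the same $\rho$. By (6), all outputs equal $\rho^+$ at the sampling instant, so $g\in\partial f(\rho^+)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Put $R=\operatorname{dist}(0,Y^*)$ and $\Lambda_i=(1+R)\ln^{2n_i}(e+R)$. For any $\lambda,\tau>0$, controller (4) with the above generator has the following properties.*

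*(i) For every outcome of the offsets, there is $y^*\in Y^*$ such that, for all $i$ and $t\ge0$,*

$$
\|y_i(t)-y^*\|\le c_i\big(\|x_i(0)\|+\Lambda_i\big)e^{-\lambda t},\qquad \|x_i(t)\|+\|u_i(t)\|\le c_i\big(\|x_i(0)\|+\Lambda_i\big). \tag{11}
$$

*The constant $c_i$ depends only on $\lambda,\tau,\chi$ and the model and design matrices of agent $i$. The inputs are smooth, and $(x_i,u_i)$ converges exponentially to $(\Psi_iy^*,-\Phi_iy^*)$.*

*(ii) If the minimizer is unique, then almost surely each bounded time interval contains finitely many sampling instants. If, in addition,*

$$
f(y)-f(y^*)\ge\mu\|y-y^*\|^\gamma\quad\text{for }\|y-y^*\|\le1 \tag{12}
$$

*with some $\mu,\gamma>0$, then almost surely their number in $[0,t]$ is $O(1+t)$.*

*(iii) If the waiting operation is omitted, then (i) still holds and $y_i(t)=y^*$ for all $t\ge2\tau$.*

**Remark 3.** The hypotheses of [1, Theorem 1] imply Assumptions 1–3 and (12) with $\gamma=2$. In that setting, Theorem 1 gives any prescribed rate and almost surely uses $O(1+t)$ measurements and communication rounds up to time $t$. The controller does not use $R$, $\mu$ or $\gamma$.

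**Remark 4.** The controller of [1] is a finite-dimensional differential equation. The present one stores a polytope whose description can grow, and its constants increase rapidly with $q$. We claim neither a minimum time between samples nor robustness to noise. Estimate (11) bounds the trajectories of the initialized controller and is not a statement of Lyapunov stability.

*Proof of Theorem 1.* The proof has four steps.

*Step 1: The sample points converge to a minimizer.* If $2^{m-1}\ge R$, then $\frac12\mathcal B_m$ contains a minimizer. By (1), no cut removes it, so stage $m+1$ is never started. Thus there is a last stage $M$, and $2^M\le4(1+R)$.

If the search ends with $g=0$, its last point is a minimizer, which we call $y^*$. Otherwise stage $M$ produces infinite sequences $P^k$ and $\rho^k$. The function $\varepsilon(1+\ln(1/\varepsilon))^{q+1}$ is bounded on $(0,1]$, so (8) gives $\sum_k\Delta_k<\infty$. Hence $\rho^k$ converges to a point $y^*$, which lies in every $P^k$.

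Let $z$ minimize $f$ over $\mathcal B_M$. By (1), $z\in P^k$ for all $k$. Suppose that $f(z)<b<f(y^*)$, and choose $k_0$ with $f(\rho^k)\ge b$ for $k\ge k_0$. The set $P^{k_0}\cap\{f<b\}$ has positive volume, because it is a relative neighborhood of $z$ in a convex body. It survives all later cuts, contrary to Lemma 4(b). Thus $y^*$ minimizes $f$ over $\mathcal B_M$.

If some $P^k$ misses $\operatorname{bd}\mathcal B_M$, then $y^*\in\operatorname{int}\mathcal B_M$. Otherwise, since $M$ is the last stage, every $P^k$ contains a point of $\frac12\mathcal B_M$. Applying Lemma 4(a) to that point gives

$$
\rho^k\in\frac{\sigma+1/2}{\sigma+1}\,\mathcal B_M,
$$

so again $y^*\in\operatorname{int}\mathcal B_M$. By convexity, $y^*\in Y^*$.

*Step 2: The moves take total time less than $\tau$, and $\rho$ is smooth.* By (8) and (10), the moves of stage $m$ last at most $\tau/(m(m+1))$ in total. The sum over $m\le M$ is less than $\tau$.

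In Steps 2 and 3, $c$ denotes constants independent of the costs, the graph, the offsets and the initial states. During a move, for each $l\ge1$,

$$
\|\rho^{(l)}\|\le c\Delta h^{-l}\le cM^{2l}\Delta\Big(1+\ln\frac{D_m}\Delta\Big)^{l(q+1)}\le cM^{2l}\sqrt{D_M\Delta}, \tag{13}
$$

where $c$ depends on $l$. Moves and waits join smoothly, because all derivatives of $\rho$ vanish at their endpoints. Suppose that the moves accumulate at a finite time. As that time is approached, $\Delta\to0$, so $\rho\to y^*$ and, by (13), every derivative tends to zero. The constant continuation is therefore smooth. By (4) and (6), so are the inputs.

*Step 3: The convergence is exponential.* A wait occurs only just after level 1 has been built with $d_1=\operatorname{diam}P<1$. Such a polytope cannot meet both $\operatorname{bd}\mathcal B_m$ and $\frac12\mathcal B_m$. Since the preceding cut did not end the stage, $P$ misses $\operatorname{bd}\mathcal B_m$, and so do all its successors. Hence waits occur only in stage $M$.

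Let $t\ge2\tau$, and suppose that the search has not ended by time $t$. By Step 2, the interval $[t-\tau,t]$ contains a waiting instant $t'$. At that instant,

$$
\operatorname{diam}P\le e^{-2\lambda t'}\le e^{-2\lambda(t-\tau)}.
$$

This polytope contains $\rho(t')$, all later values of $\rho$, and $y^*$. The same bound therefore holds for $\|\rho(t)-y^*\|$, and for the length of any move in progress at time $t$.

For $t\le2\tau$, both quantities are at most $D_M$. After the search has ended, $\rho=y^*$. Combining these cases with (13) and $2^M\le4(1+R)$ gives

$$
\|\rho(t)-y^*\|+\sum_{l=1}^{n_i}\|\rho^{(l)}(t)\|\le cM^{2n_i}D_Me^{-\lambda t}\le c\Lambda_ie^{-\lambda t}\quad\text{for all }t\ge0.
$$

Also $\|y^*\|\le D_M\le c\Lambda_i$. In (4) and (6), the remaining terms are linear in $x_i(0)$ and decay exponentially, and they vanish from the output for $t\ge\tau$. This proves (i).

Without waits, Steps 1 and 2 are unchanged and the search ends before $2\tau$. The same estimates and (6) give (iii).

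*Step 4: The samples are counted.* Let $Y^*=\{y^*\}$. Number the builds of level 1, over all stages, by $\nu=1,2,\dots$. For build $\nu$, let $d^{(\nu)}$ be its diameter and $\delta_\nu=\operatorname{dist}(y^*,F_1)$. Its offset is independent of the polytope on which it is used. Conditionally on the build taking place,

$$
\Pr(\delta_\nu=0)=0,\qquad \Pr\big(\delta_\nu<d^{(\nu)}/\nu^2\big)\le8/\nu^2.
$$

By the Borel–Cantelli lemma, almost surely

$$
\delta_\nu\ge d^{(\nu)}/(C\nu^2)\quad\text{for every build }\nu. \tag{14}
$$

In this step, $C\ge1$ denotes finite constants that may depend on the costs and the outcome, but not on $\nu$ or $t$.

Fix an outcome satisfying (14). Every sample point lies in the current $F_1$, so none equals $y^*$, and the search never meets $g=0$. If level 1 were built only finitely often, its last hyperplane would contain $\lim\rho^k=y^*$, contrary to (14). Hence it is built infinitely often, with finitely many samples between consecutive builds. By Lemma 4(c), $d^{(\nu)}\to0$. The waiting rule then forces the sampling instants to tend to infinity.

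Now assume (12), and suppose that $k$ samples of stage $M$ are taken by time $t$. By the waiting rule, each belongs to a build with $d^{(\nu)}\ge e^{-2\lambda t}$. Lemma 4(c) gives $\nu\le C(1+t)$. By (14), each sample point is therefore at distance at least $\delta=e^{-3\lambda t}/C$ from $y^*$. By (12) and convexity, its cost is at least $f(y^*)+\mu\delta^\gamma$.

Since $f$ is locally Lipschitz and $y^*\in\operatorname{int}\mathcal B_M$, (1) shows that a ball about $y^*$ of radius $\delta^\gamma/C$ survives all $k$ cuts. Lemma 4(b) yields

$$
e^{-3\lambda\gamma qt}/C\le(1+\sigma^{-q})^{-k}\operatorname{vol}\mathcal B_M.
$$

Thus $k\le C(1+t)$. The earlier stages contain finitely many samples, which completes the proof of (ii). ∎

### B. Distributed observer-based output feedback controller

When $x_i$ is not measured, choose $H_i$ such that $A_i-H_iC_i$ is Hurwitz, and use

$$
\begin{aligned}
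u_i&=-K_i\big(\hat x_i-X_i[\rho+\zeta_i]\big)+U_i[\rho+\zeta_i],\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),\qquad \hat x_i(0)=0.
\end{aligned} \tag{15}
$$

The generator of $\rho$ is unchanged. The signal $\zeta_i$ is now computed from $y_i$ on $[0,\tau/2]$, by (16) in Appendix A.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and each $(A_i,C_i)$ is detectable. Then all conclusions of Theorem 1 hold for controller (15).*

The proof is given in Appendix A.

### C. Limitations of continuous and finitely sampling controllers

The generator uses only the direction of the summed subgradient, so it is discontinuous at zero. For some costs, it also samples infinitely often in finite time. The next result explains both features.

**Theorem 3.** *Fix the agents, their initial states, a deterministic controller, and a function $\omega:[0,\infty)\to(0,\infty)$ with $\omega(t)\to0$. Consider continuously differentiable convex local costs whose sum has a minimizer. Suppose that one of the following holds.*

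*(a) For all such costs with globally Lipschitz gradients, the solution exists for all time, and for each $t$ the output $y_1(t)$ depends continuously on the gradients under uniform convergence.*

*(b) We have $q\ge2$, the controller accesses the costs only through gradient samples at points of its choice, and for all such costs it takes finitely many samples in each bounded time interval.*

*Then there are such costs with a unique global minimizer $y^*$ for which*

$$
\sup_{t\ge0}\frac{\|y_1(t)-y^*\|}{\omega(t)}=\infty.
$$

**Remark 5.** Case (a) covers closed loops that are locally Lipschitz in the state and the measured gradients, locally uniformly in time, and have no finite escape time. It includes the controller of [1] for every choice of gains. Case (b) shows that, for $q\ge2$, accumulation cannot be excluded for all costs and all outcomes while Theorem 1(i) is retained.

The proof is given in Appendix B.

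## V. Illustrative Examples

Both examples are computed analytically.

**Example 1.** Take $N$ single integrators on a directed cycle with unit weights, with $f_i(y)=(y-1)^4/4$. Apply the controller of [1], with the agent, reference and integral states starting at zero. By symmetry, all outputs coincide and satisfy $\dot y=-(y-1)^3/z(t)$, where the eigenvector estimate $z(t)$ tends to $1/N$. Thus

$$
|y(t)-1|\sim(2Nt)^{-1/2}
$$

for every choice of gains. Theorem 1 gives an error $O(e^{-\lambda t})$ for any prescribed $\lambda$. Since (12) holds with $\gamma=4$, it almost surely uses $O(1+t)$ samples up to time $t$.

**Example 2.** Take the unbalanced digraph with unit edges $1\to2$, $2\to3$, $3\to1$ and $1\to3$. Let agent 1 be a single integrator and agent 2 a double integrator. Let agent 3 have

$$
A_3=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B_3=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_3=\begin{bmatrix}1&-1\end{bmatrix}.
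$$

Its transfer function $(1-s)/s^2$ has an unstable zero. Agents 2 and 3 violate the rank condition of [1] but satisfy Assumption 3. For agent 3,

$$
X_3[\eta]=(\eta,\dot\eta)^{\mathrm T},\qquad U_3[\eta]=\ddot\eta,\qquad \Pi_3(s)=1-s.
$$

With $K_3=[1\ \ 2]$ and $x_3(0)=(1,-1)^{\mathrm T}$, the free output is $2e^{-t}$, and (5) gives $Z_3(t)x_3(0)=-e^{-t}$.

Let $\varphi'(s)=\operatorname{sgn}(s)e^{-1/s^2}$, with $\varphi'(0)=0$, and take

$$
f_1(y)=\varphi(y-1)+\sin y,\qquad f_2(y)=2y-\sin y,\qquad f_3(y)=-2y.
$$

The sum is convex, with unique minimizer $1$. All its derivatives vanish there, so (12) fails for every $\gamma$. Theorem 1 nevertheless gives exponential convergence with smooth bounded inputs, and almost surely the sampling instants do not accumulate.

## VI. Conclusion

On a fixed strongly connected digraph, stabilizable linear agents that can rest at every output value can reach optimal output consensus at any prescribed exponential rate, whenever the global cost is convex and has a minimizer. The proof rests on a cutting-plane rule with polylogarithmically many steps above each length scale. The controller is hybrid and uses exact information and a common clock. It remains open whether its constants can be made polynomial in $q$, and whether bounded memory suffices.

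## Appendix A: Proof of Theorem 2

Put $\xi_i=\operatorname{col}(x_i-X_i[\rho+\zeta_i],\,x_i-\hat x_i)$. Lemma 3 and (15) give

$$
\dot\xi_i=\bar A_i\xi_i,\qquad y_i=\Pi_i(\tfrac d{dt})(\rho+\zeta_i)+\bar C_i\xi_i,
$$

where

$$
\bar A_i=\begin{bmatrix}A_i-B_iK_i&B_iK_i\\0&A_i-H_iC_i\end{bmatrix},\qquad \bar C_i=\begin{bmatrix}C_i&0\end{bmatrix}.
$$

The matrix $\bar A_i$ is Hurwitz. As for (5), choose an exponential polynomial $\bar Z_i$, with exponents in the spectrum of $\bar A_i$, such that $\Pi_i(\frac d{dt})\bar Z_i=-\bar C_ie^{\bar A_it}$. Let $G_i$ be the observability Gramian of $(\bar A_i,\bar C_i)$ on $[0,\tau/2]$, with pseudoinverse $G_i^+$. Define

$$
\hat\xi_i=G_i^+\int_0^{\tau/2}e^{\bar A_i^{\mathrm T}t}\bar C_i^{\mathrm T}y_i(t)\,dt,\qquad \zeta_i(t)=\chi(2t/\tau-1)\bar Z_i(t)\hat\xi_i. \tag{16}
$$

This definition is causal, because $\zeta_i=0$ until $\tau/2$.

On $[0,\tau/2]$, we have $y_i=\bar C_ie^{\bar A_it}\xi_i(0)$, so $\hat\xi_i=G_i^+G_i\xi_i(0)$. Therefore $\|\hat\xi_i\|\le\|\xi_i(0)\|=\sqrt2\|x_i(0)\|$, and $\xi_i(0)-\hat\xi_i$ lies in the unobservable subspace $\ker G_i$. It follows that $y_i=\Pi_i(\frac d{dt})\rho$ for $t\ge\tau$.

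The differences $x_i-X_i[\rho]$ and $u_i-U_i[\rho]$ are smooth, linear in $x_i(0)$, and exponentially decaying. These are the only properties of the tracking law used in the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 3

*Case (a).* Let $\mathcal X$ be the set of nondecreasing 1-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ that have slope one outside $[-1,1]$ and satisfy $\psi(-1)\le0\le\psi(1)$. It is convex, and complete in the uniform distance. For $\psi\in\mathcal X$, give every agent the cost

$$
\int_0^{y^1}\psi(s)\,ds+\frac12\sum_{l=2}^q(y^l)^2,
$$

where $y^l$ denotes a coordinate. The optimal set $Y^*_\psi$ consists of the points $s\mathbf e_1$ with $\psi(s)=0$, and all these zeros lie in $[-1,1]$. For $n\ge1$, put

$$
\mathcal X_n=\{\psi\in\mathcal X:\operatorname{dist}(y_1(t),Y^*_\psi)\le n\omega(t)\text{ for all }t\}.
$$

This set is closed, by continuous dependence and because limits of zeros are zeros of the limit.

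Suppose that $\mathcal X_n$ has an interior point $\psi_0$. On $[-1,1]$, replace $\psi_0$ by $\operatorname{sgn}(\psi_0)\max\{|\psi_0|-\varepsilon,0\}$, and extend it with slope one. For small $\varepsilon>0$, this gives an interior point $\psi$ with two distinct zeros $a,b$.

For $\varepsilon'\in(0,1)$, the function $(1-\varepsilon')\psi(s)+\varepsilon'(s-a)$ lies in $\mathcal X$ and has the unique zero $a$. Letting $\varepsilon'\to0$ shows that the trajectory for $\psi$ satisfies $\|y_1(t)-a\mathbf e_1\|\le n\omega(t)$. The same holds for $b$, which contradicts $\omega(t)\to0$.

Thus every $\mathcal X_n$ is nowhere dense. For rational $s<s'$, the closed set $\{\psi:\psi(s)=\psi(s')\}$ is also nowhere dense, as mixing with the identity function shows. Baire's theorem gives a strictly increasing $\psi$ outside every $\mathcal X_n$, as required.

*Case (b).* We use a resisting oracle, with $f_i=f/N$.

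First we associate a convex function with any sequence of open ellipsoids $E_k=\{Q_k<1\}$ such that $E_0$ is the unit ball and $\overline{E_{k+1}}\subset E_k$. Here $Q_k$ is a positive definite quadratic form about the center of $E_k$. Start with $\varphi_0(y)=\|y\|^2$. Suppose that $\varphi_k$ is smooth and convex, and equals $a_k+b_kQ_k$ on $E_k$, with $b_k>0$. Choose

$$
\max_{\overline{E_{k+1}}}\varphi_k<a_{k+1}<a_k+b_k.
$$

Take $b_{k+1}>0$ so small that $\psi=a_{k+1}+b_{k+1}Q_{k+1}$ is less than $\varphi_k$ on $\operatorname{bd}E_k$, and $\|\nabla\psi\|\le1/(k+1)$ on $E_{k+1}$. Keep $\varphi_{k+1}=\varphi_k$ outside $E_k$, and on $E_k$ set

$$
\varphi_{k+1}=\tfrac12\big(\varphi_k+\psi+J(\varphi_k-\psi)\big).
$$

Here $J$ is smooth and convex, and equals $|\cdot|$ outside a small interval about zero. The displayed expression is convex and nondecreasing in $(\varphi_k,\psi)$. If the interval is small enough, $\varphi_{k+1}$ equals $\varphi_k$ near $\operatorname{bd}E_k$ and equals $\psi$ on $E_{k+1}$. Hence $\varphi_{k+1}$ is smooth and convex, and $\varphi_{k+1}\ge\varphi_k$.

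By convexity, all $\varphi_k$ are at most $1$ on $E_0$. Their limit $f$ is therefore finite and convex, and it agrees with $\varphi_k$ near every point outside $E_k$. At such points its gradient is nonzero. At a point of the nonempty set $\bigcap_kE_k$, monotonicity of $\partial f$ bounds every subgradient by $\max_{\operatorname{bd}E_k}\|\nabla f\|\le1/k$, for all $k\ge1$. Thus $f$ is differentiable, hence continuously differentiable, and $\arg\min f=\bigcap_kE_k$.

We now choose the ellipsoids in phases $j=1,2,\dots$, while the controller runs. At the start of phase $j$, take $\delta_j>0$ smaller than the diameter of the current ellipsoid. Choose $t_j>t_{j-1}$ with $\omega(t_j)\le\delta_j/(4j)$, where $t_0=0$.

Suppose that a sample at a point $y$ is requested by time $t_j$. Since $q\ge2$, the current $E_k$ contains a closed segment longer than $\delta_j$ that avoids $y$. Let $E_{k+1}$ be a thin ellipsoid about this segment, with closure in $E_k\setminus\{y\}$. Answer with $\nabla\varphi_{k+1}(y)/N$. This answer is correct for the limit $f$, whatever ellipsoids are chosen later.

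Only finitely many samples are requested by time $t_j$, since otherwise the resulting limit function would contradict (b). They determine $y_1(t_j)$. The current ellipsoid has diameter greater than $\delta_j$, so it contains a point farther than $\delta_j/2$ from $y_1(t_j)$. End the phase with a ball about that point, of radius at most $\min\{\delta_j/4,1/j\}$ and with closure in the current ellipsoid.

The final $f$ has a unique minimizer $y^*$, and $\|y_1(t_j)-y^*\|\ge\delta_j/4\ge j\,\omega(t_j)$ for every $j$. ∎
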